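# Finite VC Dimension Is Not Enough: The Minimax Sample Complexity of Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial contrastive learning (ACL) seeks a representation in which a perturbed anchor stays closer to its positive sample than to $K$ negative samples. The generalization bounds of Ghanooni et al. (2024) pay for $\log K$ and for the dimension $D$ of the perturbation. In supervised classification the cost of the attack is removable: a class of VC dimension $v$ can be learned to robust error $\epsilon$ from $O(v/\epsilon)$ examples under any attack. We show that this fails for contrastive learning, and we determine what replaces it. In the standard latent-class model, with an $\ell_\infty$ attack of fixed radius on quantized inputs, the minimax sample complexity in high dimension is $\Theta(vD/\epsilon)$ for every $K$. When the negatives may depend on the anchor, it is $\Theta((v/\epsilon)\log(mK/\epsilon))$, where $m$ is the number of perturbations. In that model, for every norm attack on the real plane, some class of VC dimension two cannot be learned at all. The lower bounds apply to every learner that outputs a similarity function, including encoders of any architecture and dimension.

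## 1 Introduction

Contrastive learning extracts representations from tuples $(x,x^+,x_1^-,\dots,x_K^-)$. The encoder is trained to place the anchor $x$ nearer to the positive sample $x^+$ than to the negative samples $x_k^-$ (Arora et al., 2019; Chen et al., 2020). Adversarial contrastive learning requires this to remain true after the anchor has been perturbed (Kim et al., 2020; Jiang et al., 2020).

Zou & Liu (2023) proved generalization bounds for ACL, and Ghanooni et al. (2024) made the dependence on $K$ logarithmic. The latter expand each tuple into all combinations of a negative sample and a discretized perturbation. Their bounds therefore contain a factor of order $\sqrt{D+\log K}$, up to further logarithms. This leaves a basic question open: are these costs intrinsic to ACL, or can a better learner avoid them?

Supervised learning suggests that they are avoidable. Every VC class is robustly learnable under every attack (Montasser et al., 2019), and a majority vote achieves this with no extra data (Montasser, 2026; Hanneke & Shaeiri, 2026). The same vote can be applied to the comparisons made by encoders. However, its outcome can contain cycles, whereas a representation always orders the candidates. We show that the cost of this requirement can be unbounded.

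Our contributions are as follows:

- **Impossibility.** For every norm on $\mathbb R^D$ with $D\ge2$, some class of VC dimension at most two is not learnable in ACL under general tuple distributions. This holds with one negative sample, realizable data and improper learners (Theorem 4.3).
- **The latent-class model.** In the model of Ghanooni et al. (2024), every learner must pay a factor $D$ under $\ell_\infty$ attacks, even if it knows the distribution of the negatives. We give a learner that matches this bound on quantized inputs and has no dependence on $K$ (Theorems 4.1 and 4.2).
- **The general model.** When negatives may depend on the anchor and the positive, we determine the minimax sample complexity up to absolute constants. Empirical risk minimization attains it (Theorem 4.2).

The table summarizes the results. Rows two and three concern $\ell_\infty$ attacks of radius $\beta$ on $\mathbb Z^D$.

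| Problem | Sample complexity |
|---|---|
| Robust classification, any attack (known) | $\Theta(v/\epsilon)$ |
| ACL, latent classes, fixed $\beta$, $D\gtrsim\log(1/\epsilon)$ | $\Theta(vD/\epsilon)$ |
| ACL, general tuples | $\Theta\big(\frac v\epsilon(D\log(2\beta+1)+\log\frac K\epsilon)\big)$ |
| ACL, general tuples, any norm ball in $\mathbb R^D$, $D\ge2$ | Infinite |

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 applies the upper bound to linear and nonlinear features. The proofs are in Section 6 and the appendix. Section 7 concludes.

## 2 Related work

**Contrastive Learning** Arora et al. (2019) introduced the latent-class model. Lei et al. (2023) and Li et al. (2026) improved the dependence on $K$ for surrogate losses. Alon et al. (2024) studied contrastive accuracy under arbitrary tuple distributions, without an adversary. Their upper bounds contain a factor $\log(K+1)$ that their lower bounds do not.

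Converting an intransitive comparator into a ranking is a classical problem (Cohen et al., 1999), and it also arises in the query model of Alon et al. (2026). For bipartite ranking without an adversary, the conversion loses only a constant factor (Balcan et al., 2008; Ailon & Mohri, 2008). Our lower bounds rule out such a conversion for the robust error.

**Adversarial Robustness** Montasser et al. (2019) showed that proper robust learning of a VC class can fail while improper learning always succeeds. Attias et al. (2022) proved bounds proportional to $v\log m$ for attacks with $m$ perturbations. Montasser (2026) and Hanneke & Shaeiri (2026) removed the factor $\log m$ by bagging. The first stage of our learner is the binomial bagging of Hanneke & Shaeiri.

Lower bounds for proper learners work by making the learner identify one hypothesis among many similar ones (Montasser et al., 2019; Bousquet et al., 2020). Our constructions force this identification on improper learners too.

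**Adversarial Contrastive Learning** Zou & Liu (2023) related the adversarial contrastive risk to downstream risk and bounded its Rademacher complexity. Ghanooni et al. (2024) combined $\ell_\infty$ covering numbers with the discretization of Mustafa et al. (2022). Both works give uniform convergence bounds for surrogate losses. We study the error probability and optimize over all learners. We are not aware of an earlier result separating ACL from robust classification in this sense.

## 3 Problem Formulation

### 3.1 Contrastive Representation Learning

The learner receives independent tuples $w=(x,x^+,x_1^-,\dots,x_K^-)\in\mathcal X^{K+2}$ from a distribution $P$. We consider two models.

In the *latent-class model*, a class is a distribution $\mathcal D$ on $\mathcal X$, and $\rho$ is a distribution over classes. One draws $\mathcal D\sim\rho$ and then $x,x^+$ independently from $\mathcal D$. The negatives are independent of each other and of $(x,x^+)$, with law $\mathcal D_{\rm neg}=\mathbb E_{\mathcal D\sim\rho}\mathcal D$. Note that $x^+$ also has law $\mathcal D_{\rm neg}$.

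In the *general model*, $P$ is arbitrary. This covers negatives that are mined for a given anchor.

A *similarity* is any function $s:\mathcal X\times\mathcal X\to\mathbb R$. An encoder $f$ induces the similarity $s_f(z,y)=f(z)^Tf(y)$. We say that $s$ gets the triplet $(z,y,y')$ *right* if $s(z,y)>s(z,y')$.

**Definition 3.1** (Dimension). The VC dimension of a class $\mathcal F$ of encoders is that of the binary functions $(z,y,y')\mapsto\mathbf 1[s_f(z,y)>s_f(z,y')]$, $f\in\mathcal F$, on $\mathcal X^3$.

### 3.2 Adversarial Contrastive Representation Learning

As in Ghanooni et al. (2024), only the anchor is attacked. Let $\mathcal U(x)$ be the set of its possible perturbed versions. The *triplets of* $w$ are the $(z,x^+,x_k^-)$ with $z\in\mathcal U(x)$ and $k\in[K]$.

**Definition 3.2** (Robust contrastive error). A similarity $s$ errs on $w$ if it gets some triplet of $w$ wrong. We write $\mathrm{err}_P(s)$ for the probability of this event, and $\mathrm{opt}=\inf_{f\in\mathcal F}\mathrm{err}_P(s_f)$.

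A learner knows $\mathcal F$ and $\mathcal U$, may be randomized, and may output any similarity.

**Definition 3.3** (Minimax sample complexity). Fix positive integers $v,D,\beta,K$ and $\epsilon>0$. Let $n_{\rm gen}$ be the least $n$ with the following property. For every finite $\mathcal X\subset\mathbb Z^D$, with $\mathcal U(x)=\{z\in\mathcal X:\|z-x\|_\infty\le\beta\}$, and every class of dimension at most $v$, some learner using $n$ tuples has expected error at most $\epsilon$ whenever $\mathrm{opt}\le\epsilon/10$. Define $n_{\rm lat}$ in the same way, with $P$ restricted to the latent-class model.

We allow $\mathrm{opt}>0$ because independent negatives can coincide with the positive. Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences. We do not optimize constants.

## 4 Sample Complexity Bounds

We first remove $K$ from the upper bound in the latent-class model. We then describe the obstruction behind the lower bounds, and finally combine the two.

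### 4.1 Upper Bounds

In this subsection $\mathcal X$ is finite, $|\mathcal U(x)|\le m$ for all $x$, the class $\mathcal F$ has dimension at most $v$, and $n\ge v\ge1$. ERM is a fixed rule that maps a multiset of tuples to an encoder in $\mathcal F$ erring on the fewest of them. The following baseline is standard (cf. Attias et al., 2022).

**Lemma 4.1.** For every $P$, ERM on $n$ tuples has expected error at most $3\,\mathrm{opt}+C\frac vn\log\frac{2mKn}v$.

Given $n$ tuples, run ERM on each of the $2^n$ subsamples. The *bagged comparator* $g$ accepts a triplet if more than half of these encoders get it right. It errs on a tuple if it rejects one of its triplets. It never accepts both $(z,y,y')$ and $(z,y',y)$, but it need not be transitive.

**Lemma 4.2** (after Hanneke & Shaeiri, 2026). For every $P$, we have $\mathbb E\,\mathrm{err}_P(g)\le6\,\mathrm{opt}+C\frac vn\log\frac{2n}v$.

Thus $m$ and $K$ cost nothing if one only wants to answer comparisons. To obtain a representation, we use $g$ to shortlist candidates and ERM to order the shortlist. The learner uses $2n+2$ tuples.

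1. Compute $g$ from the first $n$ tuples and the ERM encoder $\hat f$ from the next $n$.
2. Let $r_1,\dots,r_K$ and $r_1',\dots,r_K'$ be the negatives of the last two tuples. Write $z\to y$ if $g$ accepts $(z,y,r_k)$ for all $k$.
3. Call $y$ *flagged* if $r_j'\to y$ for some $j\le\lfloor Kv/n\rfloor$.
4. Set $\chi(z,y)=1$ if $z=y$, or if $z\to y$ and $y$ is unflagged, or if $y\to z$ and $z$ is unflagged. Otherwise set $\chi(z,y)=0$.
5. Output $\hat s(z,y)=\chi(z,y)\exp(s_{\hat f}(z,y))$.

**Theorem 4.1.** In the latent-class model, for every $K$,
$$\mathbb E\,\mathrm{err}_P(\hat s)\le9\,\mathrm{opt}+C\,\frac vn\log\frac{2mn}v.$$
If the encoders in $\mathcal F$ have unit norm, the output can be taken to be a unit-norm encoder.

### 4.2 Lower Bounds

A ranking must violate some constraint of every directed cycle. We arrange for each constraint to lie in $N$ cyclic systems of length $Q$, among which the adversary chooses. The target breaks every system at the same position $\theta$, and the data avoid the constraints that are broken. The learner will be forced to recover $\theta$, which takes $\log Q$ bits, although the targets form a class of dimension two.

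Let $Q$ be a prime, $N<Q$ and $\lambda=N/Q$. View $[N]$ as a subset of $\mathbb Z_Q$. A *node* is an element $y=(b,h,y_0,y_1)$ of $Y=\{0,1\}\times\mathbb Z_Q^3$, and $b$ is its *side*. Its *phase* at the address $\alpha=(\alpha_0,\alpha_1)\in[N]^2$ is
$$\phi_\alpha(y)=h+\alpha_0y_0+\alpha_1y_1\in\mathbb Z_Q .$$

A random *link* $\gamma=(b,a,y,y')$ is drawn as follows. Choose $y\in Y$ and $a\in[N]$ uniformly and independently, and let $b$ be the side of $y$. To obtain $y'$, flip the side, replace $y_b$ by a fresh uniform value $y_b'$, and replace $h$ by $h+1+a(y_b-y_b')$. The link *meets* the $N$ addresses with $\alpha_b=a$. At each of them,
$$\phi_\alpha(y')=\phi_\alpha(y)+1.\tag{1}$$
For $\vartheta\in\mathbb Z_Q$, let $B_\vartheta$ be the event that $\phi_\alpha(y)=\vartheta$ at some address met by the link.

**Lemma 4.3.** Let $\mu$ be the law of a link. For arbitrary functions $\sigma_\alpha:Y\to\mathbb R$, let $V$ be the event that $\sigma_\alpha(y')\ge\sigma_\alpha(y)$ at some address met by the link. Then, for all $\vartheta\ne\vartheta'$,
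$$\mu(B_\vartheta)\le\lambda,\qquad\mu(B_\vartheta\cap B_{\vartheta'})\le\lambda^2,\qquad\mu(V)\ge\frac\lambda8-\frac{\lambda^2}2.\tag{2}$$

A link meets one row or one column of the address grid. The next definition gives the geometry needed to realize this with an attack.

**Definition 4.1** (Crossing). A crossing of order $N$ consists of points $x^1_{b,a},x^2_{b,a}$, for $b\in\{0,1\}$ and $a\in[N]$, such that the sets $L_{b,a}=\mathcal U(x^1_{b,a})\cap\mathcal U(x^2_{b,a})$ satisfy
$$L_{b,a}\cap L_{b,a'}=\emptyset\quad(a\ne a'),\qquad L_{0,a}\cap L_{1,a'}\ne\emptyset\quad(\text{all }a,a').$$

In the next three propositions, $v\ge2$, $K\ge1$ and $0<\epsilon\le10^{-7}$. Each asserts the existence of a finite class of unit-norm encoders of dimension at most $v$, together with a family of distributions. The stated number of tuples is necessary for any learner whose expected error is at most $\epsilon$ throughout the family.

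**Proposition 4.1.** Suppose that the attack has a crossing of order $N$ and that $\mathcal X$ has sufficiently many points outside its $4N$ attack sets. Then $c\frac v\epsilon\log\frac N\epsilon$ tuples are necessary in the general model, with $\mathrm{opt}=0$.

**Proposition 4.2.** Without an attack, on a sufficiently large finite domain, $c\frac v\epsilon\log\frac K\epsilon$ tuples are necessary in the general model, with $\mathrm{opt}=0$.

**Proposition 4.3.** Let $D\ge C\log(1/\epsilon)$. On some finite $\mathcal X\subset\mathbb Z^D$, under the $\ell_\infty$ attack of radius one, $cvD/\epsilon$ tuples are necessary in the latent-class model. All distributions in the family have the same $\mathcal D_{\rm neg}$ and satisfy $\mathrm{opt}\le2^{-cD}\le\epsilon/10$. The same holds on $\mathcal X=\mathbb R^D$.

### 4.3 Main Results

**Theorem 4.2** (Minimax sample complexity). Let $v\ge2$, $K\ge1$, $\beta\ge1$, $0<\epsilon\le10^{-7}$ and $m=(2\beta+1)^D$.

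(a) If $D\ge C\log(1/\epsilon)$, then
$$c\,\frac{vD}\epsilon\le n_{\rm lat}\le C\,\frac{vD\log(2\beta+1)}\epsilon.$$

(b) If $D\ge2$, then
$$c\,\frac v\epsilon\log\frac{mK}\epsilon\le n_{\rm gen}\le C\,\frac v\epsilon\log\frac{mK}\epsilon,$$
and ERM attains the upper bound.

**Theorem 4.3** (Impossibility). Let $D\ge2$, and let $\mathcal U(x)$ be the closed ball of a fixed positive radius around $x$ in any norm on $\mathbb R^D$. There is a class of unit-norm, Hilbert-space-valued encoders of VC dimension at most two with the following property. For every $K$, every $n$ and every learner using $n$ tuples, some finitely supported $P$ has $\mathrm{opt}=0$ and forces expected error greater than $10^{-7}$.

**Remark.** The two terms in the factor $D+\log K$ of Ghanooni et al. (2024) behave differently. In their sampling model, the first is unavoidable and the second can be removed. The second becomes unavoidable when negatives may depend on the positive pair. By Lemma 4.2, both are costs of transitivity.

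**Remark.** The lower bounds of Theorem 4.2 also hold for the adversarial hinge loss clipped at one. This loss dominates the error, and equals it on our finite classes once the encoders are scaled up. The required scale is large, so we do not claim that any particular norm-based bound is tight.

## 5 Applications

Let $\mathcal X=\{0,\dots,255\}^D$, with the $\ell_\infty$ attack of integer radius $\beta\ge1$, and let $P$ follow the latent-class model.

### 5.1 Linear Features

**Corollary 5.1.** For the encoders $x\mapsto Ux$ with arbitrary $U\in\mathbb R^{d\times D}$, some learner using $2n+2$ tuples achieves, for every $K$,
$$\mathbb E\,\mathrm{err}_P(\hat s)\le9\,\mathrm{opt}+C\,\frac{dD\,\big(D\log(2\beta+1)+\log n\big)}n.$$

### 5.2 Nonlinear Features

**Corollary 5.2.** For a ReLU architecture with $W$ parameters and $L$ layers, the same bound holds with $WL\log(2W)$ in place of $dD$.

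Neither bound involves the weight norms or a margin.

## 6 Proofs

Throughout this section $u=\lfloor v/2\rfloor$, and the hard classes are indexed by $\theta\in\mathbb Z_Q^u$.

### 6.1 Proof of Lemma 4.3 and Two Auxiliary Lemmas

*Proof of Lemma 4.3.* Condition on $(b,a)$. At the addresses met by the link, the phase of $y$ is $(h+ay_b)+\alpha_{1-b}y_{1-b}$. This is a uniformly random affine function of $\alpha_{1-b}$, so the $N$ phases are uniform and pairwise independent. Union bounds give the first two inequalities.

Now fix $\alpha$. Let $\Lambda_{b,i}$ be the set of nodes with side $b$ and phase $i$. It is parametrized by $(y_0,y_1)$. Let $\mathrm{med}_i$ be a median of $\sigma_\alpha$ on $\Lambda_{0,i}$. Since $\sum_i(\mathrm{med}_{i+2}-\mathrm{med}_i)=0$, some $i=i_\alpha$ has $\mathrm{med}_{i+2}\ge\mathrm{med}_i$.

Start from a uniform $y\in\Lambda_{0,i}$. Follow a random link with $a=\alpha_0$ to $y'$, and then one with $a=\alpha_1$ to $y''$. The node $y'$ is uniform on $\Lambda_{1,i+1}$. The two steps resample both $y_0$ and $y_1$, so $y''$ is uniform on $\Lambda_{0,i+2}$ and independent of $y$. With probability at least $1/4$,
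$$\sigma_\alpha(y)\le\mathrm{med}_i\le\mathrm{med}_{i+2}\le\sigma_\alpha(y''),$$
and then $\sigma_\alpha$ fails to decrease in one of the two steps. Hence $p_0(\alpha)+p_1(\alpha)\ge1/4$, where
$$p_b(\alpha)=\mu\big(\sigma_\alpha(y')\ge\sigma_\alpha(y)\ \big|\ \text{side }b,\ a=\alpha_b,\ \phi_\alpha(y)=i_\alpha+b\big).$$

Given $(b,a)$, consider for each address met the event that $\phi_\alpha(y)=i_\alpha+b$ and $\sigma_\alpha(y')\ge\sigma_\alpha(y)$. It has probability $p_b(\alpha)/Q$. Any two of these events intersect with probability at most $Q^{-2}$. Bonferroni's inequality, averaged over the $2N$ values of $(b,a)$, gives
$$\mu(V)\ge\frac1{2NQ}\sum_{\alpha\in[N]^2}\big(p_0(\alpha)+p_1(\alpha)\big)-\frac{N^2}{2Q^2}\ge\frac\lambda8-\frac{\lambda^2}2.\qquad\square$$

The first auxiliary lemma turns tables of scores into encoders. An *arc* is a cyclic interval of $\mathbb Z_Q$, possibly empty or full.

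**Lemma 6.1.** For each $\theta$, let $\kappa_\theta$ assign a score to every unordered pair of distinct points of a finite set. Suppose that, for any two pairs, the set of $\theta$ at which the first has the larger score is $\{\theta:\theta_j\in I\}$ for some $j$ and some arc $I$. Then there are unit-norm encoders $f_\theta$ and a number $M>0$ exceeding all scores such that $s_{f_\theta}=\kappa_\theta/M$ off the diagonal. The class $\{f_\theta\}$ has dimension at most $2u$.

*Proof.* Put a sufficiently large $M$ on the diagonal. Every $\kappa_\theta/M$ is then diagonally dominant with unit diagonal, so it is a Gram matrix of unit vectors. Each triplet is right exactly when one coordinate $\theta_j$ lies in an arc. Among $2u+1$ triplets, three use the same coordinate. Three arcs produce at most six membership patterns, so these triplets are not shattered. $\square$

We will use the scores
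$$R_\theta(j,i)=2Qj+2\big((\theta_j-i)\bmod Q\big),\qquad H=2Q(u+1),$$
for $j\in[u]$ and $i\in\mathbb Z_Q$. Lemma 6.1 applies to every table whose entries have the forms $0$, $H$, $R_\theta(j,i)$ or $R_\theta(j,i)+1$. Indeed, a comparison of two such entries is constant unless they have the same $j$ and different phases $i,i'$. In that case the first is larger exactly when $\theta_j\in\{i',\dots,i-1\}$. Also,
$$R_\theta(j,i+1)=R_\theta(j,i)-2\quad\text{if }i\ne\theta_j.\tag{3}$$

The second auxiliary lemma shows that an accurate learner must identify $\theta$.

**Lemma 6.2.** Let $Q\ge16$, $\lambda\le1/24$ and $800\epsilon\le p\lambda\le1600\epsilon$. Suppose that a probability measure $\mu$ and events $B_\vartheta$ and $V_j(s)$ satisfy (2) for every $j\in[u]$ and every similarity $s$. Suppose also that distributions $P_\theta$ and $P_*$ satisfy, for all $\theta$ and $s$,
$$\mathrm{KL}(P_\theta\|P_*)\le2p\lambda,\qquad\mathrm{err}_{P_\theta}(s)\ge\frac p{12u}\sum_{j=1}^u\mu\big(V_j(s)\setminus B_{\theta_j}\big).\tag{4}$$
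Then every learner using $n\le u\log Q/(12800\epsilon)$ tuples has expected error greater than $\epsilon$ under some $P_\theta$.

*Proof.* For $\vartheta\ne\vartheta'$, (2) gives
$$\mu(V_j(s)\setminus B_\vartheta)+\mu(V_j(s)\setminus B_{\vartheta'})\ge\frac\lambda8-\frac{3\lambda^2}2\ge\frac\lambda{16}.$$
Let $s$ be the learner's output, and let $\hat\theta_j$ minimize $\mu(V_j(s)\setminus B_\vartheta)$ over $\vartheta$. If $\hat\theta_j\ne\theta_j$, the $j$-th summand in (4) is at least $\lambda/32$.

Draw $\theta$ uniformly and let $S$ be the sample. The coordinates of $\theta$ are independent, so
$$\sum_jI(\theta_j;S)\le I(\theta;S)\le2np\lambda\le\tfrac14u\log Q.$$
Fano's inequality yields
$$\frac1u\sum_j\Pr(\hat\theta_j\ne\theta_j)\ge1-\frac14-\frac{\log2}{\log Q}\ge\frac12.$$
The expected error, averaged over $\theta$, is therefore at least $p\lambda/768>\epsilon$. $\square$

### 6.2 Proofs for the General Model

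*Proof of Proposition 4.1.* By Bertrand's postulate, choose a prime $Q$ with $800\epsilon\le\lambda=N/Q\le1600\epsilon$. Then $Q\ge(N/\epsilon)^{1/2}$.

**Encoders.** Let $Z$ be the union of the $4N$ attack sets. Outside $Z$, choose distinct points $[j,y]$ and $[j,\gamma]$ for all $j\in[u]$, nodes $y$ and links $\gamma$. For $z\in Z$, let $\alpha(z)_b$ be the unique $a$ with $z\in L_{b,a}$, or $1$ if there is none. For every node $y$ and every link $\gamma=(b,a,y,y')$, set
$$\kappa_\theta(z,[j,y])=R_\theta(j,\phi_{\alpha(z)}(y))+1,$$
$$\kappa_\theta(z,[j,\gamma])=\begin{cases}R_\theta(j,\phi_{\alpha(z)}(y))&z\in L_{b,a},\\0&z\in\mathcal U(x^1_{b,a})\setminus L_{b,a},\\H&\text{otherwise.}\end{cases}$$
All other scores are zero. Identify points of $Z$ that lie in exactly the same attack sets of the crossing, and identify all unused points of $\mathcal X$. The resulting set is finite. Apply Lemma 6.1 to it and pull the encoders back to $\mathcal X$.

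**Distributions.** Under $P_*$, draw $j$ uniformly and $\gamma\sim\mu$. Output one of
$$\big(x^1_{b,a},[j,y],[j,\gamma]\big),\qquad\big(x^2_{b,a},[j,\gamma],[j,y']\big)$$
with equal probability, repeating the negative $K$ times. Define $P_\theta$ in the same way, but draw $\gamma$ conditionally on avoiding $B_{\theta_j}$. Then $\mathrm{KL}(P_\theta\|P_*)\le-\log(1-\lambda)\le2\lambda$.

The encoder $f_\theta$ never errs under $P_\theta$. At $z\in L_{b,a}$, the link meets $\alpha(z)$. By (1) and (3), the scores of $[j,y]$, $[j,\gamma]$ and $[j,y']$ are then strictly decreasing. At any other $z\in\mathcal U(x^1_{b,a})$, the negative $[j,\gamma]$ has score zero. At any other $z\in\mathcal U(x^2_{b,a})$, the positive $[j,\gamma]$ has score $H$.

**Lower bound.** Choose $z_\alpha\in L_{0,\alpha_0}\cap L_{1,\alpha_1}$. Let $V_j(s)$ be the event of Lemma 4.3 for $\sigma_\alpha(y)=s(z_\alpha,[j,y])$. On this event, $s$ errs on at least one of the two tuples of the link. Thus (4) holds with $p=1$, and Lemma 6.2 applies. $\square$

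*Proof of Proposition 4.2.* Let $Q=\lfloor K/(800\epsilon)\rfloor$ and $\lambda=K/Q$. Use one anchor $x$ and points $[j,y]$ for $j\in[u]$ and words $y\in\mathbb Z_Q^K$. Set
$$\kappa_\theta(x,[j,y])=jQ^K+\sum_{k=1}^KQ^{K-k}\big((\theta_j-y_k)\bmod Q\big),$$
and let all other scores be zero. Two words with the same $j$ are compared by their first differing digit, so Lemma 6.1 applies.

Under $\mu$, draw a uniform word $y$. For each $k$, obtain $y^{(k)}$ by keeping the first $k-1$ digits, adding one to digit $k$, and resampling the later digits. Let $B_\vartheta$ be the event that some digit of $y$ equals $\vartheta$. The first two bounds in (2) hold.

Under $P_*$, draw $j$ uniformly and output $(x,[j,y],[j,y^{(1)}],\dots,[j,y^{(K)}])$. Under $P_\theta$, draw the words conditionally on avoiding $B_{\theta_j}$. Then $f_\theta$ never errs, and $\mathrm{KL}(P_\theta\|P_*)\le2\lambda$.

Let $V_j(s)$ be the event that $s$ errs on the tuple with index $j$. For each prefix $\pi$ of length less than $K$, take medians of $s(x,[j,\cdot])$ over the words beginning with $(\pi,i)$, for $i\in\mathbb Z_Q$. Choose $i(\pi)$ so that the median at $i(\pi)+1$ is at least the median at $i(\pi)$.

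The $K$ events $\{y_k=i(y_1,\dots,y_{k-1})\}$ are independent, and each has probability $1/Q$. Given the $k$-th event and the prefix, the suffixes of $y$ and $y^{(k)}$ are independent and uniform. So the $k$-th triplet is wrong with conditional probability at least $1/4$. Bonferroni's inequality gives $\mu(V_j(s))\ge\lambda/4-\lambda^2/2$. Lemma 6.2 applies with $p=1$, and $Q\ge(K/\epsilon)^{1/2}$. $\square$

### 6.3 Proof for the Latent-Class Model

Independent negatives cannot be chosen to complete a link. Instead, we let the perturbed anchor assign names to the nodes, so that the adversary can give $y'$ the name of a negative that happened to be drawn. The adversary must have little influence on all other names. A combinatorial design in the style of Nisan & Wigderson (1994) achieves this with only $O(\log|Y|)$ coordinates.

*Proof of Proposition 4.3.* Let
$$\nu=\lfloor(D-1537)/258\rfloor,\qquad N=2^\nu,\qquad t=8(\nu+6),$$
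and choose a prime $Q\in[32N,64N]$. Then $1/64\le\lambda\le1/32$, $2^{t/2}\ge Q^4$ and $2\nu+32t+1\le D$. Put $p=800\epsilon/\lambda\le1/2$.

**Step 1: Names.** A word in $[16]^t$ agrees in at least $t/2$ positions with at most $2^t16^{t/2}=8^t$ words. Greedy selection therefore gives at least $2^t\ge|Y|$ words that pairwise agree in at most $t/2$ positions. Assign a different one, $\pi_y$, to each node. For a node $y$ of side $b$, put
$$T_y=\{(b,i,\pi_y(i)):i\in[t]\}\subset\Omega=\{0,1\}\times[t]\times[16].$$
These sets are disjoint for nodes of opposite sides. For distinct nodes of the same side, they share at most $t/2$ elements.

A *seed* is a vector $\xi\in\{\pm1\}^\Omega$. It gives $y$ the *name* $\xi_y\in\{\pm1\}^t$, which is its restriction to $T_y$ listed in order of $i$.

**Step 2: Domain.** Use $2\nu$ address coordinates, $32t$ seed coordinates and one tag coordinate. Any remaining coordinates are zero. All tags are distinct multiples of three. The domain $\mathcal X$ has two parts.

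- For each *topic* $\tau\in[K]$ and each $j\in[u]$ there is a tag. The set $Z$ contains all points with such a tag whose address and seed coordinates lie in $\{-3,\dots,3\}$.
- For each $\tau\in[K]$ and $\psi\in\{\pm1\}^t$ there is a *name point* $[\tau,\psi]$. It has its own tag and is zero elsewhere, so the attack cannot move it.

Identify $[N]$ with $\{\pm1\}^\nu$. The coordinate signs of $z\in Z$, with $\mathrm{sign}(0)=1$, define an address $\alpha(z)$ and a seed $\xi(z)$.

**Step 3: Distributions.** Draw $\omega=(\tau,j,\gamma,\xi)$ with independent components, where $\gamma=(b,a,y,y')$ is a random link and the others are uniform. Let $r=[\tau,\xi_y]$. Let $q\in Z$ have the tag of $(\tau,j)$ and the following coordinates:

- its $b$-th address block is $2a\in\{\pm2\}^\nu$, and its other address block is zero;
- its seed coordinates are $2\xi$ outside $T_{y'}$ and zero on $T_{y'}$.

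Call a seed a *refill* if it agrees with $\xi$ outside $T_{y'}$. Every refill gives $y$ the name $\xi_y$. For each $z\in\mathcal U(q)$, the tag is unchanged, $\gamma$ meets $\alpha(z)$, and $\xi(z)$ is a refill. Conversely, take an address $\alpha$ met by $\gamma$ and a refill $\xi^*$. The point $z(\alpha,\xi^*,\tau,j)$ with these $\pm1$ coordinates and this tag belongs to $\mathcal U(q)$.

To draw a latent class under $P_\theta$, draw $\omega$ and toss a coin with success probability $p\,\mathbf 1[\gamma\notin B_{\theta_j}]$. On success, the class is uniform on $\{q,r\}$. On failure, it is the point mass at a uniformly chosen one of these two points. In either case a sample is marginally uniform on $\{q,r\}$, so $\mathcal D_{\rm neg}$ does not depend on $\theta$.

Define $P_*$ by always using success probability $p$. Given $\omega$ and the coin, the tuple has the same law under all these distributions. Data processing gives
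$$\mathrm{KL}(P_\theta\|P_*)\le-\lambda\log(1-p)\le2p\lambda.$$

**Step 4: Encoders.** Two distinct points of $Z$ have score $H$ if their $\ell_\infty$ distance is one, and score zero otherwise. Two distinct name points have score zero.

Let $z\in Z$ have the tag of $(\tau,j)$. If $\xi(z)$ gives some node the name $\psi$, let $\tilde y$ be the first such node in a fixed order, and set
$$\kappa_\theta(z,[\tau,\psi])=R_\theta(j,\phi_{\alpha(z)}(\tilde y)).$$
All remaining scores are zero, including those between different topics. Lemma 6.1 provides the encoders $f_\theta$.

**Step 5: The target is accurate.** Let $\omega$ generate the anchor and the positive. Each negative is one of the points $\bar q$ or $\bar r=[\bar\tau,\bar\psi]$ of an independent copy of $\omega$. We exclude event (a) below, and events (b)–(d) for each negative.

(a) Some refill gives a node $\tilde y\notin\{y,y'\}$ the name $\xi_y$. At least $t/2$ elements of $T_{\tilde y}$ lie outside $T_y\cup T_{y'}$. Their bits are independent of $\xi_y$ and are unchanged by refills. The probability is at most $|Y|2^{-t/2}$.

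(b) We have $\bar\tau=\tau$, and some refill gives a node $\tilde y\ne y'$ the name $\bar\psi$. Each such node takes at most $2^{t/2}$ names over all refills, and $\bar\psi$ is uniform. The probability is at most $|Y|2^{-t/2}/K$.

(c) We have $\bar\tau=\tau$, and $\xi(\bar q)$ gives some node the name $\xi_y$. The probability is at most $|Y|2^{-t}/K$.

(d) We have $\|q-\bar q\|_\infty\le2$. The topics must then agree, and the two seeds must agree on at least $30t$ specified coordinates. The probability is at most $2^{-30t}/K$.

The total excluded probability is at most $4|Y|2^{-t/2}\le8/Q$. Suppose that none of the events occurs. Then $\bar r\ne r$ by (b).

If the anchor is $r$, both possible positives have positive score. Every negative has score zero, by (c) and because $\bar r\ne r$.

If the anchor is $q$, fix $z\in\mathcal U(q)$. Again both possible positives have positive score, and $\bar q$ has score zero by (d). It remains to consider a negative $\bar r$ with nonzero score. By (b), $y'$ is the only node named $\bar\psi$, so this score is $R_\theta(j,\phi_{\alpha(z)}(y'))$. There are two cases.

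- If the positive is $q$, its score is at least $H$, which is larger.
- If the positive is $r$, the coin succeeded, so $\gamma\notin B_{\theta_j}$. By (a) and $\bar\psi\ne\xi_y$, the only node named $\xi_y$ is $y$. The positive has score $R_\theta(j,\phi_{\alpha(z)}(y))$, which is larger by (1) and (3).

Hence $\mathrm{opt}\le8/Q\le2^{-\nu-2}$. Since $D\ge C\log(1/\epsilon)$, this is at most $2^{-cD}\le\epsilon/10$.

**Step 6: Lower bound.** Let $\mu$ be the joint law of a link, a uniform topic $\tau$ and a uniform seed $\xi^*$, all independent. Let $V_j(s)$ be the event of Lemma 4.3 for
$$\sigma_\alpha(\tilde y)=s\big(z(\alpha,\xi^*,\tau,j),[\tau,\xi^*_{\tilde y}]\big).$$
Applying that lemma for each fixed $(\tau,\xi^*)$ proves (2).

Now draw a tuple from $P_\theta$. Given $\omega$ with $\gamma\notin B_{\theta_j}$, we have $(x,x^+)=(q,r)$ with probability $p/4$. Independently, some negative is a name point of topic $\tau$ with probability $1-(1-\frac1{2K})^K\ge1/3$. The first such negative $[\tau,\psi]$ has a uniform name $\psi$.

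Let $\xi^*$ be the refill that gives $y'$ the name $\psi$. Conditionally on these events and on $(\tau,j,\gamma)$, the seed $\xi^*$ is uniform. The positive is $[\tau,\xi^*_y]$ and this negative is $[\tau,\xi^*_{y'}]$. Moreover, $z(\alpha,\xi^*,\tau,j)\in\mathcal U(q)$ for every address met by $\gamma$. Thus $s$ errs whenever $V_j(s)$ occurs, which proves (4). Since $\log Q\ge cD$, Lemma 6.2 gives the result.

Finally, to pass to $\mathbb R^D$, compose each encoder with the following map into $\mathcal X$. Round the tag coordinate to the nearest tag, and then take a nearest point of $\mathcal X$ with that tag in Euclidean distance. This fixes $\mathcal X$ and maps the real unit $\ell_\infty$ ball around each $x\in\mathcal X$ into $\mathcal U(x)$. The dimension and the target's error are unchanged, while the learner faces a larger attack. $\square$

### 6.4 Proofs of Results in Section 4.3

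*Proof of Theorem 4.2.* Attack sets have at most $m$ points, so the upper bounds follow from Theorem 4.1 and Lemma 4.1. The lower bound in (a) is Proposition 4.3, with the domain scaled by $\beta$.

For (b), let $D'=\lfloor D/2\rfloor$ and identify $[N]$ with $\{-\beta,\dots,\beta\}^{D'}$. Then $N\ge m^{1/3}$. Take the two points $(a\pm\beta\mathbf 1,0)$ for $b=0$, and the two points $(0,a\pm\beta\mathbf 1)$ for $b=1$. Append a zero if $D$ is odd.

Every point of $L_{b,a}$ has $b$-th block $a$, and $(a,a')\in L_{0,a}\cap L_{1,a'}$. So this is a crossing in any domain containing the integer balls around these points. Proposition 4.1 gives the lower bound $c\frac v\epsilon\log\frac m\epsilon$. Proposition 4.2, applied to points more than $\beta$ apart, gives $c\frac v\epsilon\log\frac K\epsilon$. The larger of the two is at least their average, which proves (b). $\square$

*Proof of Theorem 4.3.* Rescale so that the radius is one. We first construct crossings of every order $N$.

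The norm is differentiable on a dense set. At each such point $x$, its gradient $\mathbf g$ has dual norm one and satisfies $\mathbf g^Tx=\|x\|$. If all these gradients were parallel, the norm would be the absolute value of a linear function, which is impossible for $D\ge2$. So there are unit vectors $\mathbf u_0,\mathbf u_1$ at which the gradients $\mathbf g_0,\mathbf g_1$ exist and are linearly independent.

Choose $\mathbf w_0,\mathbf w_1$ with $\mathbf g_b^T\mathbf w_{b'}=\mathbf 1[b=b']$. For small $\eta>0$, let $x^1_{b,a},x^2_{b,a}$ be the two points
$$3\eta a\,\mathbf w_b\pm(1-\eta)\mathbf u_b.$$
Applying $\mathbf g_b$ shows that every $z\in L_{b,a}$ satisfies $|\mathbf g_b^Tz-3\eta a|\le\eta$. These sets are therefore disjoint for fixed $b$. The distances from $z_\alpha=3\eta(\alpha_0\mathbf w_0+\alpha_1\mathbf w_1)$ to the two points with index $(b,\alpha_b)$ are
$$\big\|(1-\eta)\mathbf u_b\pm3\eta\alpha_{1-b}\mathbf w_{1-b}\big\|=1-\eta+o(\eta).$$
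For sufficiently small $\eta$, we thus have $z_\alpha\in L_{0,\alpha_0}\cap L_{1,\alpha_1}$ for all $\alpha$.

Apply Proposition 4.1 with $v=2$ and $\epsilon=10^{-7}$ for every $N$, and call the resulting prime $Q_N$. The encoders do not depend on $K$. Each construction uses a bounded set, so we can translate these sets to be disjoint. Embed them into mutually orthogonal subspaces, and send all remaining points to one further orthogonal unit vector.

For $\zeta\in[0,1)$, let $f_\zeta$ use the parameter $\lfloor Q_N\zeta\rfloor$ on the $N$-th set. Every triplet is right on an arc of the circle $[0,1)$, so the combined class has dimension at most two. Given $n$, choose $N$ so large that the lower bound of Proposition 4.1 exceeds $n$. $\square$

## 7 Conclusion

Finite VC dimension guarantees robust classification, but it does not guarantee robust contrastive learning. The reason is that a representation must rank the candidates consistently at every perturbed anchor. In the latent-class model this costs a factor of the input dimension, while the number of negatives has no effect on the number of tuples needed. With general tuples, ERM is minimax optimal on quantized inputs, and learning can be impossible on real inputs.

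Our lower bounds are worst-case over classes, and they use high-dimensional encoders with small margins. We leave open whether they hold for standard network architectures. We also leave open the sharp rate for the excess error when $\mathrm{opt}$ is large.

## A Appendix

### A.1 Proofs of Lemmas 4.1 and 4.2

By Sauer's lemma, the logarithm of the number of patterns that $\mathcal F$ produces on $M$ triplets is at most
$$\Gamma(M)=v\log\big(e(1+M/v)\big).$$
This function is increasing and concave.

We use offset symmetrization (cf. Liang et al., 2015). For independent uniform signs $\sigma_i$ and a finite set $\mathcal A$ of vectors with entries in $\{-1,0,1\}$,
$$\mathbb E\max_{a\in\mathcal A}\sum_i\big(2\sigma_ia_i-|a_i|\big)\le2\log|\mathcal A|.\tag{5}$$
This follows from $\mathbb E\exp(\sigma_ia_i-|a_i|/2)\le1$ and Jensen's inequality.

Let $\ell_f$ be binary losses, and let $S,S'$ be independent samples of size $n$. With $a_i=\ell_f(w_i')-\ell_f(w_i)$, we have $\ell_f(w_i')-3\ell_f(w_i)\le2a_i-|a_i|$. Swapping $w_i$ and $w_i'$ changes the sign of $a_i$. So (5) gives
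$$\mathbb E\sup_f\Big(\mathbb E\ell_f-\frac3n\sum_i\ell_f(w_i)\Big)\le\frac2n\,\mathbb E\log\#\{\text{loss patterns on }S\cup S'\}.\tag{6}$$

*Proof of Lemma 4.1.* The two samples contain at most $2nmK$ triplets, and the expected empirical error of ERM is at most $\mathrm{opt}$. By (6), its expected error is at most $3\,\mathrm{opt}+\frac2n\Gamma(2nmK)$. $\square$

*Proof of Lemma 4.2.* We follow the leave-one-out argument of Hanneke & Shaeiri (2026). Fix $n+1$ tuples, and let $g_{-i}$ be the comparator trained without $w_i$. Choose one triplet of $w_i$, taking one rejected by $g_{-i}$ if possible. Let $a_i(f)$ indicate that $f$ gets this triplet wrong.

Let $I\subset[n+1]$ be uniformly random, and let $f_I$ be ERM on the corresponding tuples. If $g_{-i}$ errs on $w_i$, then $\mathbb E_I[\mathbf 1[i\notin I]\,a_i(f_I)]\ge1/4$. Apply (5) with $\sigma_i=1$ exactly when $i\notin I$. For every $f\in\mathcal F$,
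$$\begin{aligned}\#\{i:g_{-i}\text{ errs on }w_i\}&\le4\,\mathbb E_I\sum_{i\notin I}a_i(f_I)\\&\le12\,\mathbb E_I\sum_{i\in I}a_i(f_I)+8\Gamma(n+1)\\&\le6\,\#\{i:s_f\text{ errs on }w_i\}+8\Gamma(n+1).\end{aligned}$$
The last step holds because $f_I$ errs on no more tuples of $I$ than $f$ does. Take expectations, divide by $n+1$ and use exchangeability. $\square$

### A.2 Proof of Theorem 4.1

Let $J=\lfloor Kv/n\rfloor$, fix $z$, and draw an independent $y\sim\mathcal D_{\rm neg}$. According to $g$ at $z$, at most one entry of $(y,r_1,\dots,r_K)$ beats all the others. Exchangeability, followed by a union bound over the $r_j'$, gives
$$\Pr(z\to y)\le\frac1{K+1},\qquad\Pr(y\text{ is flagged})\le\frac J{K+1}\le\frac vn.\tag{7}$$
Given $g$ and the $r_k$, the $J+1$ events $y\to z$, $r_1'\to z,\dots,r_J'\to z$ are exchangeable. The probability that only the first occurs is at most $1/(J+1)$, so
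$$\Pr(y\to z\text{ and }z\text{ is unflagged})\le\frac n{Kv}.\tag{8}$$

Call a triplet $(z,x^+,x_k^-)$ *live* if $\chi(z,x_k^-)=1$. A tuple has at most $m$ distinct triplets with $x_k^-=z$. Its negatives are independent of its anchor. By (7) and (8), the expected number of distinct live triplets of a fresh tuple is therefore at most
$$m+mK\Big(\frac1{K+1}+\frac n{Kv}\Big)\le\frac{3mn}v.$$

If $\hat s$ errs on a test tuple, then either $\chi(z,x^+)=0$ for some $z\in\mathcal U(x)$, or $\hat f$ gets a live triplet wrong.

In the first case, either $x^+$ is flagged or $g$ errs on $(x,x^+,r_1,\dots,r_K)$. That tuple has law $P$ and is independent of $g$, and $x^+$ has law $\mathcal D_{\rm neg}$. This case has probability at most $\mathbb E\,\mathrm{err}_P(g)+v/n$.

For the second case, condition on $\chi$, which is independent of the sample used for $\hat f$. Let $\ell_f(w)$ indicate that $f$ gets a live triplet of $w$ wrong. The empirical mean of $\ell_{\hat f}$ is at most the empirical error of ERM, whose expectation is at most $\mathrm{opt}$. The loss patterns on $S\cup S'$ are determined by the patterns on its live triplets. By (6) and the concavity of $\Gamma$, this case has probability at most
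$$3\,\mathrm{opt}+\frac2n\,\Gamma(6mn^2/v).$$
Adding the two cases and applying Lemma 4.2 proves the bound.

Finally, suppose that $\hat f$ has unit norm. The matrix $\hat s$ is symmetric, and its diagonal entries all equal its largest value. Hence no right triplet $(z,y,y')$ has $y'=z$, and increasing the diagonal creates no errors. After adding a large multiple of the identity and rescaling, $\hat s$ is a Gram matrix of unit vectors in $\mathbb R^{|\mathcal X|}$. $\square$

### A.3 Proofs of Results in Section 5

We use Warren's bound in the form given by Goldberg & Jerrum (1995): $M\ge W$ polynomials of degree at most $k$ in $W$ real variables have at most $(8ekM/W)^W$ sign vectors.

*Proof of Corollary 5.1.* Each comparison is the sign of a quadratic polynomial in $W=dD$ variables. If $M\ge W$ triplets are shattered, then $2^M\le(16eM/W)^W$. So the dimension is $O(dD)$. Apply Theorem 4.1 with $m=(2\beta+1)^D$. If $n$ is below the dimension bound, the claim is trivial. $\square$

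*Proof of Corollary 5.2.* We count layer by layer, as in Bartlett et al. (2019). Fix $M\ge W$ triplets. Given the activation signs in earlier layers, the at most $3MW$ pre-activations of the next layer are polynomials of degree at most $L$ in the parameters. Given all activation signs, the $M$ comparisons are signs of polynomials of degree at most $2L$.

Shattering therefore requires $2^M\le(24eLM)^{W(L+1)}$. Since $L\le W$, the dimension is $O(WL\log(2W))$. Apply Theorem 4.1 as before. $\square$
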